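# Penalized Regressions: The Price of Choosing Among Bridge and Other Log-Concave Priors

Claude

*Autonomous unpublished manuscript*

The bridge penalty $\lambda\sum|\beta_j|^\gamma$ with $\gamma\ge1$ defines a log-concave prior, and hence a posterior mean. We determine the cost, in total squared error of the fitted values, of letting the data choose among the posterior means of log-concave priors. The errors are Gaussian with known variance $\sigma^2$, and the design is an arbitrary $n\times p$ matrix of rank $r$. For the worst family of $M$ priors, $2\le M\le e^r$, the minimax excess risk over the best fit has order $\sigma^2\log M\,\log(e+r/\log M)$. An average based on $C_p$ attains this rate for every mean vector. When the coefficients are drawn from one of the priors, so do $C_p$ selection, marginal likelihood and hierarchical Bayes. Tuning the bridge posterior mean over $|\log\lambda|\le B$ and $1\le\gamma\le B$ costs $O(\sigma^2\log^2p)$ when $B$ and the signal-to-noise ratio are polynomial in $p$. For iid coefficients from an unknown log-concave law, with bounded signal-to-noise ratio per column, the Bayes risk is attained within $O(\sigma^2\log^{7/2}p)$. The proofs rest on a reverse Poincaré inequality for the difference of two posterior means, which is false for posterior modes.

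**Key Words:** Aggregation; Bayesian bridge; Empirical Bayes; Log-concavity; Mallows' $C_p$; Oracle inequality.

## 1. INTRODUCTION

Let $y=\mu+\varepsilon$ with $\varepsilon\sim N(0,\sigma^2I_n)$, and suppose that $\mu$ is to be fitted by $X\beta$, where $X$ is a fixed $n\times p$ matrix of rank $r\ge1$. Bridge regression (Frank and Friedman 1993) penalizes the residual sum of squares by a multiple of $\sum|\beta_j|^\gamma$. It contains the lasso ($\gamma=1$) and ridge regression ($\gamma=2$), so with a well chosen $\gamma$ it should do as well as either. Fu (1998) tested this by drawing the coefficients from the prior

$$\Pi_{\lambda,\gamma}(d\beta)\propto\exp\Big(-\frac\lambda2\sum_j|\beta_j|^\gamma\Big)d\beta \tag{1.1}$$

and choosing $(\lambda,\gamma)$ by generalized cross-validation. The tuned bridge lost to ridge regression in four of his five settings. He traced this partly to the nonlinearity of the estimator, and asked whether $C_p$, another criterion, or a new technique would succeed. The underlying question is how much must be lost by not knowing the penalty.

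For affine estimators the answer is known. The best of $M$ uniformly bounded affine fits can be matched up to an additive term of order $\sigma^2\log M$ (Bellec 2018, following Leung and Barron 2006 and Dalalyan and Salmon 2012). This covers Gaussian priors. For nonlinear Lipschitz estimators, Bellec and Zhang (2021) obtained remainders that are polynomial in $M$. They identified the lack of exponential concentration as the obstacle to a logarithmic rate.

The question also belongs to empirical Bayes. For $X=I$, Jiang and Zhang (2009) showed that a light-tailed prior can be learned at polylogarithmic total cost, and Ghosh, Ignatiadis, Koehler, and Lee (2025) obtained results of this kind using Stein's risk estimate. These arguments use the independence of the coordinates. For other designs, Fan, Guan, Shen, and Wu (2023), Fan, Shen, Wang, and Wu (2026), and Lee and Deb (2026) studied recovery of the prior under conditions on $X$. For the prior (1.1), hierarchical or likelihood methods were proposed by Park and Casella (2008) and Polson, Scott, and Windle (2014), moment methods by Griffin and Hoff (2017), and Stein's risk estimate by Loría and Bhadra (2022). We know of no polylogarithmic bound on the excess risk of these methods for a general design.

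This article finds the exact order of the cost for the posterior means of log-concave priors, with no condition on the design. Section 2 gives the inequality on which the results depend. Section 3 describes four rules for choosing a prior, and Section 4 gives matching upper and lower bounds for finite families. Section 5 treats the choice of $\lambda$ and $\gamma$, and Section 6 a penalty of unknown shape. Limitations are discussed in Section 7. All proofs are in the Appendix.

## 2. THE STRUCTURE OF THE POSTERIOR MEANS

A *log-concave prior* is a probability measure on $\mathbf R^p$ with a log-concave density on some affine subspace. Its coordinates need not be independent. For such a prior put

$$m(y)=E(X\beta\mid y),\qquad A(y)=\frac{\partial m}{\partial y}=\sigma^{-2}\operatorname{cov}(X\beta\mid y),\qquad \mathrm{df}=\operatorname{tr}A(y),$$

where the posterior is computed from the model $y\sim N(X\beta,\sigma^2I)$. For (1.1), the mode of this posterior is the bridge estimator with tuning parameter $\lambda\sigma^2$. The loss of $m$ and its unbiased estimate (Stein 1981) are

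$$L(m)=\|m-\mu\|^2,\qquad C_p(m)=\|y-m\|^2+2\sigma^2\mathrm{df}-n\sigma^2 .$$

Unless $\beta$ is said to be random, $\mu$ is an arbitrary fixed vector, and the priors only serve to define estimators. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. We write

$$\psi(x)=x\log(e+r/x).$$

**Theorem 1.** *Let $m_0,m_1$ be the fits of any two log-concave priors, with Jacobians $A_0,A_1$. Let $H=E\|m_1-m_0\|^2/\sigma^2$. Then, for every $X$ and $\mu$,*

$$E\|A_1-A_0\|_F^2\le H\{8+4\log(1+r/H)\}, \tag{2.1}$$

*where the right side is read as $0$ if $H=0$.*

The Gaussian Poincaré inequality bounds the variance of a function by the size of its derivative, and (2.1) goes in the opposite direction. Its relevance comes from the second order Stein formula of Bellec and Zhang (2021). By that formula, the error of $C_p(m_1)-C_p(m_0)$ as an estimate of $L(m_1)-L(m_0)$ has variance $4\sigma^4(H+E\|A_1-A_0\|_F^2)$. Thus two fits that are close can be compared accurately, however large their losses are. The next theorem gives the exponential form of this statement.

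**Theorem 2.** *Take two log-concave priors, $x\ge1$ and $0<\alpha\le1$.*

1. *For every $\mu$, with probability at least $1-3e^{-x}$,*
$$\{L(m_1)-L(m_0)\}-\{C_p(m_1)-C_p(m_0)\}\le\alpha\|m_1-m_0\|^2+205\,\sigma^2\psi(x)/\alpha .$$
2. *If $q_0,q_1$ are the marginal densities of $y$ under the two priors, then*
$$\int\min(q_0,q_1)\,1\{\|m_1-m_0\|^2>1656\,\sigma^2\psi(x)\}\,dy\le8e^{-x}.$$

Part 2 says that two log-concave priors seldom explain the data equally well while giving very different fits.

**Remark 1.** Theorem 1 fails for posterior modes. Let $X=I_r$, $\mu=0$ and $\sigma=1$, and take the lasso fits with thresholds $1$ and $1+r^{-1/2}$. Then $H\le1$, while the left side of (2.1) has order $\sqrt r$.

## 3. RULES FOR CHOOSING THE PRIOR

Let $\{\Pi_t:t\in\Theta\}$ be a family of log-concave priors, with fits $m_t$, degrees of freedom $\mathrm{df}_t$ and marginal densities $q_t$. The set $\Theta$ is either finite or the rectangle of Section 5. Ties are broken in any measurable way.

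**(R1) $C_p$ selection.** Let $\hat m_1$ be a fit $m_t$ with the smallest $C_p$.

**(R2) $C_p$ averaging.** For a probability measure $w$ on $\Theta$, put $m_w=\int m_t\,dw$. Let $\hat m_2=m_{\hat w}$, where $\hat w$ minimizes
$$Q(w)=\tfrac12\|y-m_w\|^2+\int\big\{\tfrac12\|y-m_t\|^2+2\sigma^2\mathrm{df}_t\big\}\,dw(t).$$

**(R3) Marginal likelihood.** Let $\hat m_3$ be a fit $m_t$ with the largest $q_t(y)$.

**(R4) Hierarchical Bayes.** Let $\hat m_4$ be the posterior mean of $X\beta$ when $t$ is uniform on $\Theta$.

None of these rules is new. In particular, (R2) is the $Q$-aggregation of Dai, Rigollet, and Zhang (2012), in the form that Bellec (2018) used for affine estimators.

When $\beta$ is drawn from a prior independently of $\varepsilon$, and $\mu=X\beta$, let $m_*$ be the posterior mean under that prior. The *regret* of an estimator $\hat m$ is

$$\operatorname{Reg}(\hat m)=EL(\hat m)-EL(m_*)=E\|\hat m-m_*\|^2 .$$

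## 4. THE PRICE OF CHOOSING AMONG $M$ PRIORS

**Theorem 3.** *Let $X$ be any matrix of rank $r$, and let $M\ge2$.*

1. *For any $M$ log-concave priors, any $\mu$ and any $0<\alpha\le1$,*
$$EL(\hat m_2)\le E\min_tL(m_t)+C\sigma^2\psi(\log M),$$
$$EL(\hat m_1)\le(1+\alpha)E\min_tL(m_t)+C\sigma^2\psi(\log M)/\alpha .$$
2. *If $\beta$ is drawn from one of these priors, each of (R1)–(R4) has regret at most $C\sigma^2\psi(\log M)$.*
3. *If $M\le e^r$, there are $M$ log-concave priors such that every estimator $\hat m$ has regret at least $c\sigma^2\psi(\log M)$ under one of them. For this family,*
$$\sup_\mu\{EL(\hat m)-\min_tEL(m_t)\}\ge c\sigma^2\psi(\log M).$$

In the worst case, passing from Gaussian to log-concave priors therefore multiplies the affine rate $\sigma^2\log M$ by $\log(e+r/\log M)$. This factor cannot be avoided even for two priors.

## 5. CHOOSING $\gamma$ AND $\lambda$ IN THE BRIDGE FAMILY

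Fix $B\ge2$, and index the priors (1.1) by $t=(\log\lambda,\gamma)$ in $\Theta=[-B,B]\times[1,B]$. Put

$$\Delta(u)=\sigma^2\log(2r)\,\log(pB+u/\sigma).$$

**Theorem 4.** *The following hold for every $X$.*

1. *For every $\mu$ and $0<\alpha\le1$,*
$$EL(\hat m_2)\le E\min_{t\in\Theta}L(m_t)+C\Delta(\|\mu\|),$$
$$EL(\hat m_1)\le(1+\alpha)E\min_{t\in\Theta}L(m_t)+C\Delta(\|\mu\|)/\alpha .$$
2. *If $\beta$ is drawn from (1.1) with an unknown $t\in\Theta$, each of (R1)–(R4) has regret at most $C\Delta(\nu)$, where $\nu^2=E\|X\beta\|^2$.*

Part 2 concerns coefficients generated as in Fu's experiment. No estimator has smaller mean squared error than $m_*$ under this model. Hence each rule comes within $C\Delta(\nu)$ of the lasso, ridge regression and every bridge estimator, however these are tuned from the data or from the true $(\lambda,\gamma)$. If $B$ and $\nu/\sigma$ are polynomial in $p$, the remainder is $O(\sigma^2\log^2p)$. For comparison, least squares has risk $\sigma^2r$.

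**Remark 2.** The theorem allows $p>n$ and exact collinearity. It does not assert that $\gamma$ is estimated consistently, and the proof does not need this.

## 6. A PENALTY OF UNKNOWN SHAPE

Since Theorem 3 is logarithmic in $M$, the power function in (1.1) can be replaced by an unknown convex function.

**Theorem 5.** *Let $K\ge2$. There is a finite family of log-concave priors, depending only on $p$, $K$ and $\sigma$, with the following property. Suppose that the columns of $X$ have norm at most one, and that the $\beta_j$ are iid from any log-concave law with $E\beta_j^2\le K^2\sigma^2$. Then $C_p$ selection from the family satisfies*

$$\operatorname{Reg}(\hat m_1)\le C\sigma^2K\log(2r)\,\log^{5/2}(pK).$$

There is no condition on $n$, on the correlations between the columns, or on the smallest singular value of $X$. For log-concave priors, the polylogarithmic regret known for $X=I$ thus extends to all designs with normalized columns.

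## 7. DISCUSSION

Nonlinearity by itself does not prevent a good choice of the penalty. If the posterior mean is used, $C_p$ and marginal likelihood both come within a polylogarithmic term of the Bayes risk under the bridge prior, on every design.

Several limitations remain. We assume Gaussian errors with known variance, and we measure error in the fitted values only. For fixed $\mu$, the benchmark is the best posterior mean, which can be much worse than the lasso when $\beta$ is very sparse. The comparison with posterior modes is an average over the prior. The lower bound concerns the worst family of priors, so the remainders in Theorems 4 and 5 may be improvable. Finally, we have not studied the Monte Carlo error in computing $m_t$ and $\mathrm{df}_t$, and the family in Theorem 5 is too large to search in practice.

## APPENDIX: MATHEMATICAL PROOFS

Dividing $y$ and $X$ by $\sigma$, we take $\sigma=1$. The component of $y$ orthogonal to the range of $X$ affects neither the fits, the differences of $L$ or $C_p$, nor the ratios $q_t/q_{t'}$. We therefore identify the range with $\mathbf R^r$ and write $y=\mu+z$ with $z\sim N(0,I_r)$. A prior is identified with the law of $\theta=X\beta$. For a fit $m$ put $\delta=z^T(m-\mu)-\mathrm{df}$, so that

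$$L(m)-C_p(m)=2\delta+r-\|z\|^2 . \tag{A.1}$$

We use three standard facts.

- **(F1)** Linear images and convolutions preserve log-concavity. A probability measure proportional to $e^{-s\|\theta\|^2/2}$ times a log-concave measure, with $s\ge1$, satisfies $\operatorname{var}f\le E\|\nabla f\|^2$ (Brascamp and Lieb 1976).
- **(F2)** If $f$ is $b$-Lipschitz, then $\operatorname{var}f(z)\le b^2$ and $P\{f(z)>Ef(z)+b\sqrt{2x}\}\le e^{-x}$ (Boucheron, Lugosi, and Massart 2013).
- **(F3)** A log-concave random vector $\xi$ satisfies $P\{\|\xi\|>u(E\|\xi\|^2)^{1/2}\}\le2e^{-cu}$ for $u>0$ (Borell 1974).

For $s\ge1$ and $x\in\mathbf R^r$, define

$$F(s,x)=\log\int e^{x^T\theta-s\|\theta\|^2/2}\,\Pi(d\theta),\qquad m=\nabla F,\qquad A=\nabla^2F .$$

Then $m$ and $A$ are the mean and covariance of the normalized measure under the integral. At $(s,x)=(1,y)$ this measure is the posterior.

**Lemma 1.** *Under this measure:*

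1. *$0\preceq A\preceq I$ and $\operatorname{var}\|\theta-m\|^2\le4r$.*
2. *$Ee^{h^T(\theta-m)}\le e^{\|h\|^2/2}$ for all $h$. Each $x$-derivative of $F$ of order at least two is bounded in $(s,x)$.*
3. *The map $x\mapsto A(s,x)$ is $2$-Lipschitz in Frobenius norm.*

*Proof.* Part 1 follows from (F1). The logarithm of the expectation in part 2 is $F(s,x+h)-F(s,x)-h^Tm$, which is at most $\|h\|^2/2$ by part 1. This bounds the central moments, and hence the cumulants, which are the derivatives in question.

For part 3, put $\xi=\theta-m$, and take a unit vector $h$ and a symmetric matrix $S$. By (F1),
$$\operatorname{tr}(S\,\partial_hA)=\operatorname{cov}(h^T\xi,\xi^TS\xi)\le(4E\|S\xi\|^2)^{1/2}\le2\|S\|_F. \qquad\square$$

**Proof of Theorem 1.** We show that if $m_1-m_0$ had a large derivative relative to its size, it would grow too quickly as $s$ increases. This is the logarithmic convexity method for parabolic equations (Agmon and Nirenberg 1967). The measures indexed by $(s,x)$ are those of Eldan's (2013) stochastic localization, and Klartag and Putterman (2023) proved a related monotonicity of Rayleigh quotients for a single log-concave measure. Here there are two priors, and $y$ need not follow either of them.

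*Step 1: the weight.* Let $\phi_\mu$ be the $N(\mu,I)$ density. Let $h(s,\cdot)$ be the convolution of $\phi_\mu e^{-F_1(1,\cdot)}$ with $N(0,(s-1)I)$, and put

$$\rho=e^{F_1}h,\qquad 1\le s\le2 .$$

Then $\rho(1,\cdot)=\phi_\mu$. Expanding the Gaussian kernel shows that $\rho(s,\cdot)$ is the density of $y+(s-1)\theta+\sqrt{s-1}\,z'$. Here $y\sim N(\mu,I)$, $\theta$ is drawn from the posterior of $\Pi_1$ given $y$, and $z'$ is an independent standard normal vector. By Lemma 1, each moment of $\rho$ is bounded on $1\le s\le2$.

The function $-\log h(1,\cdot)$ has Hessian between $I$ and $2I$. By (F1), $h(s,\cdot)$ is log-concave. Also $e^{\|x\|^2}h(s,x)$ is a mixture of log-convex functions of $x$, and so is log-convex. Thus $0\preceq-\nabla^2\log h\preceq2I$.

Write $\nabla\!\cdot\!\nabla$ for the Laplacian. Since $\partial_se^{F_1}=-\frac12\nabla\!\cdot\!\nabla e^{F_1}$ and $\partial_sh=\frac12\nabla\!\cdot\!\nabla h$, the field $v=\frac12(m_1-\nabla\log h)$ satisfies

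$$\partial_s\rho+\nabla\!\cdot(\rho v)=0,\qquad m_1-v=\tfrac12\nabla\log\rho,\qquad 0\preceq\nabla v\preceq\tfrac32I . \tag{A.2}$$

Define $D=\partial_s+v\cdot\nabla$ and $\mathcal Lf=-\rho^{-1}\nabla\!\cdot(\rho\nabla f)$, both acting componentwise on vector fields. Integration by parts gives

$$\frac d{ds}\int f\rho=\int(Df)\rho,\qquad\int(\nabla f\cdot\nabla g)\rho=\int(\mathcal Lf)g\rho . \tag{A.3}$$

The functions to which we apply (A.3), and the derivatives that occur, grow at most polynomially in $x$. This follows from Lemma 1, (A.2) and the equation for $m_i$ below. Since $\rho$ has all moments, there are no boundary terms.

*Step 2: the equation for the difference.* Differentiating $\partial_sF_i=-\frac12(\nabla\!\cdot\!\nabla F_i+\|\nabla F_i\|^2)$ gives $\partial_sm_i=-\frac12\nabla\!\cdot\!\nabla m_i-A_im_i$. Put $G=m_1-m_0$. Then $A_1m_1-A_0m_0=(m_1\cdot\nabla)G+A_0G$, so (A.2) yields

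$$DG=\tfrac12\mathcal LG-A_0G .$$

*Step 3: the Rayleigh quotient.* Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\rho)$, and put

$$H=\langle G,G\rangle,\qquad J=\int\|\nabla G\|_F^2\,\rho,\qquad a=\langle G,A_0G\rangle,\qquad U=\mathcal LG-A_0G .$$

By Lemma 1, $0\le a\le H$ and $J\le r$. By (A.3),

$$J=\langle G,U\rangle+a,\qquad H'=J-2a=\langle G,U\rangle-a .$$

Therefore $JH'\le\langle G,U\rangle^2\le H\langle U,U\rangle$. For each component $G_k$ we have $D\nabla G_k=\nabla DG_k-(\nabla v)\nabla G_k$. It follows that

$$J'\ge2\langle\mathcal LG,DG\rangle-3J=\langle U,U\rangle-\langle A_0G,A_0G\rangle-3J\ge\langle U,U\rangle-H-3J .$$

If $H(1)=0$, then $G(1,\cdot)$ vanishes and there is nothing to prove. Otherwise $H$ stays positive, because $H'\ge-2H$. The quotient $N=J/H$ then satisfies

$$N'=J'/H-JH'/H^2\ge-1-3N .$$

Hence $N(s)\ge e^{-3(s-1)}N(1)-\frac13$. Since $(\log H)'\ge N-2$,

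$$\log\frac{H(2)}{H(1)}\ge\frac{1-e^{-3}}3N(1)-\frac73 .$$

On the other hand, $H'\le J\le r$ gives $H(2)\le H(1)+r$. Together these imply $N(1)\le8+4\log\{1+r/H(1)\}$, which is (2.1). $\square$

**Proof of Theorem 2.**

1\. Put $G=m_1(y)-m_0(y)$ and $\Lambda=\log(e+r/x)\ge1$. The right side of (2.1) increases with $H$, so $E\|\nabla G\|_F^2\le12\Lambda(H+x)$.

By Lemma 1, $\|G\|$ is $1$-Lipschitz in $z$ and $\|\nabla G\|_F$ is $4$-Lipschitz. By (F2), outside an event of probability at most $2e^{-x}$,

$$H\le(E\|G\|)^2+1\le2\|G\|^2+5x,\qquad\|\nabla G\|_F^2\le2E\|\nabla G\|_F^2+64x .$$

Off that event, therefore,

$$\|\nabla G\|_F^2\le48\Lambda\|G\|^2+208\Lambda x . \tag{A.4}$$

We next use the Gaussian change of variables, as in Ramer (1974). For $0<\tau\le\frac12$, the map $z\mapsto z-\tau G$ is a diffeomorphism of $\mathbf R^r$, because $\tau G$ is a smooth contraction. Hence

$$E\big[\exp(\tau z^TG-\tau^2\|G\|^2/2)\det(I-\tau\nabla G)\big]=1 .$$

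The matrix $\nabla G$ is symmetric with norm at most one, and $\log(1-u)\ge-u-u^2$ for $|u|\le\frac12$. By Markov's inequality, with probability at least $1-e^{-x}$,

$$\delta_1-\delta_0=z^TG-\operatorname{tr}\nabla G\le\tau\big(\tfrac12\|G\|^2+\|\nabla G\|_F^2\big)+x/\tau .$$

Take $\tau=\alpha/(100\Lambda)$ and insert (A.4). This gives $2(\delta_1-\delta_0)\le\alpha\|G\|^2+205\Lambda x/\alpha$, and the claim follows from (A.1).

2\. Let $\mu=\theta$ be drawn from $\Pi_0$. Then $L(m_1)-L(m_0)=\|G\|^2-2G^T(\theta-m_0)$. Apply Lemma 1(2) conditionally on $y$. With probability at least $1-e^{-x}$, this difference is at least

$$\|G\|^2-2\sqrt{2x}\,\|G\|\ge\tfrac34\|G\|^2-8x .$$

By part 1 with $\alpha=\frac14$, the inequality

$$C_p(m_1)-C_p(m_0)\ge\tfrac12\|G\|^2-828\,\psi(x)$$

holds outside a set of $y$ with $q_0$-measure at most $4e^{-x}$. The same inequality with the indices exchanged holds outside a set with $q_1$-measure at most $4e^{-x}$. Off both sets, adding the two gives $\|G\|^2\le1656\,\psi(x)$. $\square$

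The function $\psi$ is increasing, and $\psi(x)/x$ is decreasing. Thus $\psi(x_0+u)\le(1+u)\psi(x_0)$ for $x_0\ge1$ and $u\ge0$. For a random variable $Y\ge0$ and constants $b>0$ and $M'\ge3$, it follows that

$$P\{Y>b\psi(x)\}\le M'e^{-x}\ \text{ for all }x\ge1\quad\Longrightarrow\quad EY\le2b\,\psi(\log M'). \tag{A.5}$$

For a family of priors, define

$$W(\alpha)=\sup_{t,t'\in\Theta}\{2(\delta_t-\delta_{t'})-\alpha\|m_t-m_{t'}\|^2\}\ge0 .$$

If the family has $M\ge2$ members, Theorem 2(1), a union bound and (A.5) give

$$EW(\alpha)\le C\psi(\log M)/\alpha\quad\text{for every }\mu . \tag{A.6}$$

**Lemma 2.** *For every $t\in\Theta$ and $0<\alpha\le1$:*

1. *$L(\hat m_2)\le L(m_t)+W(\frac12)$.*
2. *$L(\hat m_1)\le(1+\alpha)L(m_t)+\frac43W(\alpha/8)$.*
3. *If $\beta$ is random with finite second moments, then $\operatorname{Reg}(\hat m_1)\le3\operatorname{Reg}(m_t)+2EW(\frac14)$.*

*Proof.* Part 1 is the usual argument for $Q$-aggregation. Up to a term free of $w$,

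$$Q(w)=L(m_w)+\tfrac12\int\|m_{t'}-m_w\|^2dw(t')-2\int\delta_{t'}\,dw(t').$$

Along the segment from $\hat w$ to the point mass $w_t$ at $t$, $Q$ is quadratic with leading coefficient $\frac12\|m_t-\hat m_2\|^2$ and nonnegative initial slope. Thus $Q(w_t)\ge Q(\hat w)+\frac12\|m_t-\hat m_2\|^2$. Rearranging,

$$L(\hat m_2)\le L(m_t)+\int\{2(\delta_{t'}-\delta_t)-\tfrac12\|m_{t'}-m_t\|^2\}\,d\hat w(t'),$$

which proves part 1.

By (A.1) and the definition of $\hat m_1$, for any $\alpha'>0$,

$$L(\hat m_1)-L(m_t)\le\alpha'\|\hat m_1-m_t\|^2+W(\alpha').$$

For part 2, take $\alpha'=\alpha/8$ and use $\|\hat m_1-m_t\|^2\le2L(\hat m_1)+2L(m_t)$. For part 3, take $\alpha'=\frac14$, use $\|\hat m_1-m_t\|^2\le2\|\hat m_1-m_*\|^2+2\|m_t-m_*\|^2$, and take expectations. The regrets are finite because $\|m_t(y)\|\le\max_{t'}\|m_{t'}(0)\|+\|y\|$. $\square$

**Lemma 3.** *Let $\beta$ have a log-concave prior with marginal density $q_*$. Take $M\ge2$ log-concave priors and weights $w_k(y)\ge0$ with $\sum w_k\le1$ and $w_k\le C\min(1,q_k/q_*)$. Then*
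$$E\sum_kw_k\|m_k-m_*\|^2\le C\psi(\log M).$$

*Proof.* Given $y$, let $Y=\|m_k-m_*\|^2$ with probability $w_k$, and let $Y=0$ with the remaining probability. Theorem 2(2) gives $P\{Y>1656\,\psi(x)\}\le CMe^{-x}$. Now apply (A.5). $\square$

**Proof of Theorem 3.** Lemma 2 and (A.6) prove part 1, and also part 2 for (R1) and (R2). Rules (R3) and (R4) are averages of the fits with weights $w_k\le\min(1,q_k/q_*)$. For them, part 2 follows from Jensen's inequality and Lemma 3.

For part 3 it suffices to construct priors for $\theta\in\mathbf R^r$, since these lift to $\beta$ through the Moore–Penrose inverse of $X$. Let $d=\min(r,\lfloor\log_2M\rfloor)$ and $b=\lfloor r/d\rfloor$. Then $d\ge\frac12\log M$. Choose $\omega\ge1$ so that

$$\kappa:=\frac{e^{-\omega^2}}{8\omega^2}=\frac1{100\sqrt b}.$$

This forces $\omega^2\ge c\log(e+b)$. With $\phi$ the standard normal density, put

$$g_\pm(u)=\phi(u)\Big\{1\pm\frac{\sin2\omega u}{8\omega^2}\Big\}.$$

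These are probability densities, and $(\log g_\pm)''\le-1+\frac47<0$. Convolving $g_\pm$ with $\phi$ gives the $N(0,2)$ density times $1\pm\kappa\sin\omega y$.

Form $d$ blocks of $b$ coordinates, and set any remaining coordinates of $\theta$ to zero. Assign a sign to each block, and draw its coordinates independently from the corresponding $g_\pm$. This defines $2^d\le M$ priors, which we repeat if necessary to obtain $M$.

Let the signs be independent and uniform. The average regret of any estimator is at least the expected conditional variance of $m_*(y)$ given $y$, summed over the coordinates. The blocks are independent, and each contributes

$$\frac12E_0\Big[\frac{u_+u_-}{u_++u_-}\|m_+-m_-\|^2\Big],\qquad u_\pm=\prod_{i=1}^b(1\pm\kappa\sin\omega y_i), \tag{A.7}$$

where the $y_i$ are iid $N(0,2)$ under $E_0$. The identity $m=y+\nabla\log q$ gives

$$\|m_+-m_-\|^2\ge4\kappa^2\omega^2\sum_i\cos^2\omega y_i .$$

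The variables $u_\pm$ have mean one and variance at most $(1+\kappa^2)^b-1\le2\times10^{-4}$. The average of the $\cos^2\omega y_i$ lies in $[0,1]$ and has mean at least $\frac12$, so it is at least $\frac14$ with probability at least $\frac13$. By Chebyshev's inequality, this event and $u_\pm\ge\frac12$ hold together with probability at least $\frac14$.

Hence (A.7) is at least $cb\kappa^2\omega^2\ge c\log(e+b)$. The average regret is then at least $cd\log(e+b)\ge c\psi(\log M)$.

Finally, the regret under $\Pi_t$ is the average over $\mu\sim\Pi_t$ of $EL(\hat m)-EL(m_t)$. This proves the last assertion. $\square$

**Proof of Theorem 4.** We first bound the dependence on $t$, uniformly in $X$. Put $v_j=\frac\lambda2|\beta_j|^\gamma$ and $V=\sum v_j$. With $\kappa=2^{1/\gamma}\in(1,2]$,

$$\tfrac12\|y-\kappa\theta\|^2-\tfrac12\|y-\theta\|^2\ge-\frac{\kappa-1}{2(\kappa+1)}\|y\|^2\ge-\frac{\|y\|^2}6 .$$

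Substituting $\beta=\kappa\beta'$ in the numerator of the posterior expectation therefore gives

$$E(e^{V/2}\mid y)\le2^pe^{\|y\|^2/6}.$$

Hence $E(V^4\mid y)\le C(p+\|y\|^2)^4$.

Let $\partial$ denote the derivative in either $\log\lambda$ or $\gamma$. Then $\partial V$ is either $V$ or $\gamma^{-1}\sum v_j\{\log v_j-\log(\lambda/2)\}$. In both cases $|\partial V|\le p+V^2+(B+1)V$. So the posterior $L^2$ norm of $\partial V$ is at most $CB(p+\|y\|^2)^2$. The same bound holds under the prior, which is the case $X=0$. Differentiation under the integral gives

$$\partial m_t=-\operatorname{cov}(\theta,\partial V\mid y),\qquad\partial\,\mathrm{df}_t=-\operatorname{cov}(\|\theta-m_t\|^2,\partial V\mid y),$$
$$\partial\log q_t=E\,\partial V-E(\partial V\mid y).$$

For $R\ge pB$, divide $\Theta$ into $M\le R^{26}$ congruent cells with sides at most $R^{-10}$, and fix one point in each cell. By Lemma 1(1), any $t,t'$ in the same cell satisfy

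$$\|m_t-m_{t'}\|\le\eta,\qquad|\log(q_t/q_{t'})|\le\eta,\qquad|\delta_t-\delta_{t'}|\le(\|z\|+2\sqrt r)\eta, \tag{A.8}$$

where $\eta=CR^{-9}(p+\|y\|^2)^2$.

1\. Take $R=pB+\|\mu\|$. Let $W^\circ$ be defined like $W$, but over the $M$ fixed points. By (A.8),

$$W(\alpha)\le W^\circ(\alpha/2)+4(\|z\|+2\sqrt r)\eta+4\eta^2 .$$

Since $r\le R$ and $\|y\|\le R+\|z\|$, the last two terms have expectation at most $C$. By (A.6),

$$EW(\alpha)\le C\log(2r)\log(pB+\|\mu\|)/\alpha . \tag{A.9}$$

Lemma 2 now proves part 1.

2\. For (R1) and (R2), apply (A.9) conditionally on $\beta$, and then use Jensen's inequality and Lemma 2.

For (R3) and (R4), take $R=pB+\nu$. Both rules average the $m_t$ against a data-dependent probability measure on $\Theta$. Let $w_k$ be the mass that it gives to cell $k$.

On the event $\|y\|\le R^2$ we have $\eta\le C$, and (A.8) gives $w_k\le C\min(1,q_k/q_*)$. For (R3), this holds because the maximized likelihood is at least $q_*$. For (R4), it follows by comparing cell $k$ with the cell containing the true $t$. On the same event,

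$$\|\hat m-m_*\|^2\le2\sum_kw_k\|m_k-m_*\|^2+C .$$

By Lemma 3, with the weights set to zero off this event, the event contributes at most $C\log(2r)\log R$ to the regret.

The priors are symmetric, so $m_t(0)=0$ and $\|m_t(y)\|\le\|y\|$. The complementary event therefore contributes at most $4E\|y\|^4/R^4$. This is at most $C$ by (F3), since $y$ is log-concave and $E\|y\|^2\le R^2$. $\square$

**Proof of Theorem 5.** Here we reduce to $\sigma=1$ by rescaling $y$ and $\beta$, leaving $X$ unchanged. Put $\ell=\log(pK)$ and $\eta=(pK)^{-5}$. For a log-concave law $g$ on $\mathbf R$ with second moment at most $K^2$, let $f_g$ be the density of $g*N(0,\frac12)$.

*Step 1: the family.* By (F3), we may take $T=CK\ell$ so that every $f_g$ has mass at most $\eta/8$ outside $[-T,T]$. Define

$$c_k(g)=\int e^{i\pi ku/T}f_g(u)\,du,\qquad\text{so that}\quad|c_k(g)|\le e^{-(\pi k/T)^2/4}.$$

Wrapping the densities on a circle of length $2T$ and expanding in Fourier series gives

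$$\|f_g-f_{g'}\|_1\le\eta/2+\sum_{k\in\mathbf Z}|c_k(g)-c_k(g')| .$$

The terms with $|k|>k_0=\lceil CT\sqrt\ell\,\rceil$ contribute at most $\eta/4$. Divide the unit disk into at most $C(k_0/\eta)^2$ sets of diameter at most $\eta/(8k_0+4)$. Classify the laws $g$ by the sets containing their coefficients $c_k(g)$, $|k|\le k_0$. Choose one law from each nonempty class, and take the corresponding iid priors.

This family has $\log M\le Ck_0\ell\le CK\ell^{5/2}$. Every $g$ has a representative $g^\circ$ with $\|f_g-f_{g^\circ}\|_1\le\eta$.

*Step 2: the regret of the representative.* Write $y=\zeta+z_2$ and $\zeta=X\beta+z_1$, where $z_1,z_2$ are independent $N(0,\frac12I)$. Let $P$ and $P^\circ$ be the laws of $(\zeta,y)$ under $g$ and $g^\circ$.

Change the law of one coefficient at a time. In the direction of a nonzero column $x_j$, the coefficient $\beta_j$ is observed in $\zeta$ with Gaussian noise of variance $1/(2\|x_j\|^2)\ge\frac12$. Each change therefore moves the law by at most $\eta$ in $L^1$, and $\|P-P^\circ\|_1\le p\eta$.

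Let $m^\circ$ be the fit for $g^\circ$. The posterior means of $\zeta$ under $P$ and $P^\circ$ are $(y+m_*)/2$ and $(y+m^\circ)/2$. Put

$$S=\|\zeta-(y+m^\circ)/2\|^2-\|\zeta-(y+m_*)/2\|^2 .$$

Then $ES=\frac14\operatorname{Reg}(m^\circ)$ and $E^\circ S\le0$.

Under either prior, $\|X\beta\|\le\sum|\beta_j|$ has $L^4$ norm at most $CpK$, by (F3). For either fit, average the bound $\|m(y)\|\le\|m(y')\|+\|y-y'\|$ over $y'$ drawn from that fit's own marginal law. This gives $\|m(y)\|\le\|y\|+CpK$. Consequently $ES^2+E^\circ S^2\le C(pK)^4$. By the Cauchy–Schwarz inequality,

$$\tfrac14\operatorname{Reg}(m^\circ)\le ES-E^\circ S\le C(p\eta)^{1/2}(pK)^2\le C .$$

Lemma 2(3) and (A.6) now give

$$\operatorname{Reg}(\hat m_1)\le C+C\psi(\log M)\le CK\log(2r)\,\ell^{5/2}. \qquad\square$$
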